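# How Much of an Analysis Can Be Externalized?

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-aware training scores a model only on the tokens that a program analysis allows, so that the model need not learn the analysis. Kim showed that when $m$ of $n$ tokens are allowed, a readout of width $m-1$ can then fit every target. This raises a question: does the fitted model learn the analysis anyway?

We measure the information that a model retains about a random analysis with Gaussian target logits, and prove three theorems whose lower bounds hold for every linear readout and every training algorithm. At width $m-1$, an exact fit retains $\log\min\{n/m,\sqrt m\}-O(1)$ nats per allowed token. This is tight, and for $m\ll n\le m^{3/2}$ it is asymptotically the entire analysis. At a larger width $w\ll n$, a model pays about $m/w$ either in loss or in retention per token, so an exact fit with bounded retention takes width $m^2$, up to a logarithmic factor. Finally, we find the exact asymptotic loss of retaining nothing when preferences are weak. At minimal width it is $1-64/(9\pi^2)\approx28\%$ of the loss of guessing uniformly.

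## 1 Introduction

Constrained decoding filters a language model's next token through an analysis of the prefix. For example, after the prefix `db.`, an analysis may consult a symbol table and allow only the methods of `db`. A model trained to low cross-entropy (CE) has to memorize this table along with how often each method is used.

Kim [1] proposes *externalizing* the analysis with a constraint-aware (CA) loss, which renormalizes the prediction over the allowed tokens. If any $m$ tokens can be allowed together, the readout width needed to fit all targets falls from $2m$ to $m-1$.

The CA loss never asks which tokens are allowed. However, in a narrow model, the hidden state that produces the right probabilities depends on those tokens. We therefore ask: *how much information about the analysis must a model contain in order to have low CA loss?*

There is a good reason to expect the answer to be none. Over a finite field, one can store random values at $m$ keys by interpolating a polynomial of degree less than $m$. Its coefficients are uniformly distributed whatever the keys are. This is the standard example of an oblivious key-value store [2], and the readout in [1] is the same construction over the reals.

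Our main observation is that no real readout of comparable width behaves this way. We define the *retention* of a model (Section 2) and prove:

- (*i*) near the minimal width, retention is large, and can be almost that of CE training (Theorem 3);
- (*ii*) loss and retention cannot both be avoided until the width is nearly quadratic in $m$ (Theorem 4);
- (*iii*) for weak preferences, the best loss at zero retention is given by the Marchenko–Pastur law (Theorem 5).

The lower bounds assume nothing about the norm, conditioning or precision of the readout. Proofs are in the appendices.

## 2 Measuring Externalization Using Retention

### 2.1 Loss and Retention

Let the vocabulary $V$ have $n$ tokens, and let $2\le m<n$. The allowed set $S$ is a uniformly random $m$-subset of $V$. Given $S$, the target is $\operatorname{softmax}(z)$ on $S$, where $z\sim N(0,\sigma^2I_S)$. We take $\sigma=1$ except in Section 5. Logarithms are natural.

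**Definition 1 (Retention).** A *model of width $w$* consists of a fixed readout $L\in\mathbb R^{n\times w}$ and a hidden state $h\in\mathbb R^w$, which may be any randomized function of $(S,z)$. Its *loss* and *retention* are
$$
\epsilon=\mathbb E\,\mathrm{KL}\big(\operatorname{softmax}(z)\,\big\|\,\operatorname{softmax}((Lh)_S)\big),
\qquad \mathcal R=I(S;h).
$$
The model is *exact* if $\epsilon=0$.

This loss is the excess CA loss of [1]. As in the definition of capability there, one readout serves all allowed sets and targets.

For comparison, suppose a model's excess CE loss tends to zero. Then $S$ is the set of its $m$ largest logits with probability tending to one, so its retention tends to $\log\binom nm=m\log(n/m)+O(m)$.

### 2.2 Retention During Training

Consider a finite set $\mathcal C$ of prefixes with independent pairs $(S_c,z_c)$, and write $A=(S_c)_{c\in\mathcal C}$ for the analysis. In our example, $A$ is the symbol table. A training algorithm is any randomized map from these pairs to parameters $\theta$. The trunk computes a state $h_c$ from $(\theta,c)$.

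**Theorem 2 (Retention is information in the parameters).** Fix a readout. Some trunk and training algorithm achieve expected average loss at most $\epsilon$ with $I(A;\theta)\le|\mathcal C|\,\mathcal R$ if and only if some model with this readout has loss at most $\epsilon$ and retention at most $\mathcal R$.

Zero retention thus means that the trained parameters can be independent of the analysis. Positive retention costs storage: discrete parameters have entropy at least $I(A;\theta)+I((z_c)_c;\theta\mid A)$, and only the second term describes the preferences.

## 3 The Limits of Externalization: Minimal Width

Take the example from [1] with five names, two of them allowed, and the readout $L=(0\ 1\ 2\ 3\ 4)^\top$. An exact fit on the pair $\{i,j\}$ requires $h=(z_j-z_i)/(j-i)$. The state is typically four times larger for adjacent names than for the two extreme names, so it reveals something about the pair. No other readout of width one avoids this, since three distinct points on a line cannot be equidistant.

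The next theorem shows how the effect grows with $m$.

**Theorem 3 (Retention near the minimal width).** Let $w=m-1+k$ with $0\le k<m$, and put $\Lambda=2+\log\frac m{k+1}$. The infimum $\mathcal R^*$ of the retention of exact models of width $w$ satisfies
$$
\frac{\mathcal R^*}{m}=\log\min\left\{\frac nm,\ \sqrt{\frac m{k+1}}\right\}+O(\log\Lambda).
$$
For $k=0$ the error is $O(1)$. The implied constants are absolute.

At minimal width, and for $m\ll n\le m^{3/2}$, CA training therefore retains a $1-o(1)$ fraction of what CE training retains. For larger vocabularies the least retention stops growing with $n$, so the saving is real.

The proof shows that an exact fit spreads the logits of the rejected tokens over a range about $\sqrt{m/(k+1)}$ times that of the allowed ones. The allowed tokens can then be sought in a narrow band of logits.

## 4 The Limits of Externalization: Larger Widths

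We next consider widths well above $m$. Divide the vocabulary into $w$ buckets and give all tokens in a bucket the same logit. If the allowed tokens land in different buckets, we can store their target logits and fill the other buckets with fresh Gaussians. The state then reveals nothing. This fails for the fraction of allowed tokens, about $m/w$, that collide.

A generic readout has no collisions and fits every target. Nevertheless, every readout pays almost the same price.

**Theorem 4 (Loss or retention).** Let $w\ge m-1$.

1. Some model of width $w$ has retention $0$ and loss at most $8m/w$.
2. If $w>m$, some exact model of width $w$ has retention at most $\frac{m-1}2\log\frac w{w-m}$. For $w\ge2m$, this is at most $m^2/w$.
3. There is an absolute constant $c>0$ such that, if $w\le cn$, every model of width $w$ with loss at most $c\,m/w$ has
$$
\mathcal R\ \ge\ \frac{c\,m^2}{w\log(4w/m)}-1 .
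$$

For a large vocabulary, this adds a third width to the two in [1]:

| Goal | Width |
|---|---|
| Fit every target under the mask [1] | $m-1$ |
| Approximate every target without the mask [1] | $2m$ |
| Fit under the mask, retaining $O(1)$ nats | between $\Omega(m^2/\log m)$ and $m^2$ |

Avoiding the analysis thus takes much more width than learning it. Parts 1 and 3 also show that the best loss at zero retention is $\Theta(m/w)$, for $w$ up to a small constant times $\min\{n,m^2/\log m\}$.

To prove part 3, we show that low retention makes the allowed tokens behave like a random sample. The logits on one half of such a sample weakly predict those on the other half, which is impossible for independent targets. The main difficulty is that a few enormous logits on rejected tokens could hide this correlation.

## 5 The Limits of Externalization: Zero Retention

Finally, we ask which readout is best if the model may retain nothing. In the five-name example, $h$ must now have the same variance for every pair. That variance is too small for adjacent names or too large for distant ones, and the best readout should minimize this mismatch.

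Let $\epsilon_\sigma$ be the infimum of the loss over models of width $w$ with zero retention. Let $u_\sigma$ be the loss of predicting uniformly on $S$. For $0<\beta\le1$, define
$$
\kappa(\beta)=\int_{x_-}^{x_+}\sqrt x\;\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\beta x}\,dx,
\qquad x_\pm=(1\pm\sqrt\beta)^2 .
$$
This is the mean of $\sqrt x$ under the Marchenko–Pastur law.

**Theorem 5 (The price of zero retention).** Let $w\ge m-1$. The limit $\rho(n,m,w)=\lim_{\sigma\to0}\epsilon_\sigma/u_\sigma$ exists, and
$$
\rho(n,m,w)\ \ge\ 1-\frac n{n-m}\left(\frac1{m-1}\sum_{i=1}^m\sqrt{r_i/w}\right)^2,
$$
where $r_1,\dots,r_m$ are the roots of the Laguerre polynomial $\mathsf L_m^{(w-m)}$. If $m\to\infty$, $n/m\to\infty$ and $m/w\to\beta\in(0,1]$, then
$$
\rho(n,m,w)\ \longrightarrow\ 1-\kappa(\beta)^2 .
$$

Random Gaussian readouts attain this limit, so no designed readout does asymptotically better. At minimal width, $\kappa(1)=8/(3\pi)$ and about 28% of the uniform loss remains. At width $2m$, where a CE model can already approach zero loss, about 13% remains. For small $\beta$ the fraction is $\beta/4+O(\beta^2)$.

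## 6 Discussion and Related Work

**Scope.** Our targets are independent across prefixes. Shared structure can remove the need for retention: the width experiment in [1] uses a preference table of rank $m-1$, which is fitted by states that ignore the allowed set. Our results concern unrestricted targets, as the width theorem of [1] does. We run no experiments, and we do not claim that gradient descent attains the upper bounds.

Three gaps remain. Theorem 3 has a doubly logarithmic error when $k>0$. The retention bounds of Theorem 4 differ by a logarithmic factor at large widths. For fixed $\sigma$, we do not determine the constant in the loss at zero retention.

**Width of Readouts.** The threshold $2m$ also appears in [3], and dimension bounds with a margin are studied in [4]. These works ask when a state can single out a given set. We ask when it can avoid doing so.

**Storing Values Without Keys.** Over finite fields, retrieval structures [5] and oblivious key-value stores [2] need essentially $m$ coordinates. Martinian, Wornell and Zamir [6] give settings in which a decoder loses nothing by not knowing which samples matter.

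The closest work is that of Haikin and Zamir [7], who restrict the decoder to a real frame and study the excess rate caused by noise amplification for particular frames. Haikin, Gavish, Mixon and Zamir [8] give moment bounds and other evidence that the MANOVA law, whose sparse limit is Marchenko–Pastur, is optimal for such problems. We are not aware of earlier bounds on the information about the set that hold for all frames and all distributions of states.

**Techniques.** The blow-up behind Theorem 3 is related to the double-descent peak, for which exchangeability gives distribution-free variance bounds [9]. We need a small-ball bound that holds for all interpolants at once. The last step of Theorem 4 adapts the quadratic statistics used to detect linear signal from few samples [10]. Its split into low-rank and sparse parts is that of matrix rigidity [11]. Theorem 5 combines Gelbrich's inequality [12] with expected characteristic polynomials as used in [13]. The constant $64/(9\pi^2)$ also arises in distinguishing random quantum states [14].

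## A Proofs for Section 2: Retention

*Proof of Theorem 2.* The sets $S_c$ are independent, so
$$
I(A;\theta)\ge\sum_cI(S_c;\theta)\ge\sum_cI(S_c;h_c).
$$
Choose $c$ uniformly and set $(S,z,h)=(S_c,z_c,h_c)$. This is a model whose loss is the average loss. Since $c$ is independent of $S$, its retention is at most $I(S;h\mid c)\le I(A;\theta)/|\mathcal C|$.

Conversely, given a model, draw each $h_c$ independently from it and let $\theta$ be the table of these states. Then $I(A;\theta)=|\mathcal C|\,I(S;h)$. ∎

## B Proofs for Section 3: Minimal Width

We first construct exact models. We then bound the number of moderate logits for an arbitrary readout, and convert this into a bound on retention.

### B.1 Exact models with small retention

Let $d=m-1$, and let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the vectors with sum zero. Draw $L$ with independent standard Gaussian entries. In an orthonormal basis of the range of $\Pi$, the matrix $\Pi L_S$ is a standard Gaussian $d\times w$ matrix $X$, and $\Pi z$ is an independent standard Gaussian vector $\xi$. The fit is exact when $Xh=\xi$.

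For any distribution $\nu$,
$$
I(S;h)\le\mathbb E_S\,\mathrm{KL}\big(\mathrm{law}(h\mid S)\,\|\,\nu\big).
$$
It suffices to bound the right side on average over $L$.

**Width $w>m$.** Let $\nu=N(0,\tau I_w)$ with $\tau=1/(w-m)$, and draw $h$ from $\nu$ conditioned on $Xh=\xi$. The divergence equals
$$
\mathrm{KL}\big(N(0,I_d)\,\|\,N(0,\tau XX^\top)\big)
=\tfrac12\Big[\tau^{-1}\operatorname{tr}(XX^\top)^{-1}-d+\log\det(\tau XX^\top)\Big].
$$
The inverse Wishart mean gives $\mathbb E\operatorname{tr}(XX^\top)^{-1}=d/(w-m)$. Hadamard's and Jensen's inequalities give $\mathbb E\log\det XX^\top\le d\log w$. Hence some readout has retention at most $\frac d2\log\frac w{w-m}$. This proves part 2 of Theorem 4.

**Width $w=d$.** Here $h=X^{-1}\xi$. Let $\nu$ have the Cauchy density
$$
\Gamma\big(\tfrac{d+1}2\big)\big[\pi(1+\|h\|^2)\big]^{-(d+1)/2}.
$$
The vector $(h,-1)$ spans the kernel of the Gaussian matrix $[X\ \xi]$, which is a uniformly random line. Therefore $\mathbb E\log(1+\|h\|^2)\le\log(d+1)+O(1)$. Stirling's formula then gives $\mathbb E[-\log\nu(h)]\le O(d)$.

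Given $X$, the differential entropy of $h$ is $\frac d2\log(2\pi e)-\log|\det X|$. So the average divergence is at most $\frac d2\log d+O(d)$. Adding a zero column covers $w=m$.

These two bounds, together with $\mathcal R\le\log\binom nm\le m\log(en/m)$, give the upper bound in Theorem 3.

### B.2 Few rejected tokens have moderate logits

Fix any readout of width $m-1+k$. Let $U\subseteq\mathbb R^V$ be spanned by its columns and $\mathbf1$, so that $\dim U\le m+k$. For an integer $B\ge1$, define
$$
M_B=\max_{f\in U,\ f_S=z}\#\{v\notin S:|f_v|\le B\},
$$
with $M_B=0$ if there is no such $f$.

Put $t=\lceil k\Lambda\rceil+1$ and $r=t-k$. Then $r\ge t/2$ and $k+1\le t\le(k+1)\Lambda\le2m$.

**Lemma 6.** $\mathbb EM_B\le t+24Bn\sqrt{t/m}$.

*Proof.* We may assume $t\le n-m$, since otherwise $M_B<t$. Let $T$ be a uniform $t$-subset of $V\setminus S$, and put $W=S\cup T$. Let $\mathcal A$ be the event that some $f\in U$ has $f_S=z$ and $\|f_T\|_\infty\le B$.

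Choose, as a function of $W$ alone, an $r\times|W|$ matrix $H$ with orthonormal rows that annihilates $U|_W$. Given $W$, the set $T$ is a uniform $t$-subset of $W$. By Cauchy–Binet, the squared $r\times r$ minors of $H$ sum to one, and $\det(H_TH_T^\top)$ is the sum of those with columns in $T$. Hence
$$
\mathbb E\det(H_TH_T^\top)\le(t/m)^r .
$$

Let $z'$ be an independent standard Gaussian vector on $T$. With probability at least $1/2$, we have $\|z'\|\le2\sqrt t$. If this and $\mathcal A$ both hold, then
$$
H(z,z')=H_T(z'-f_T)
$$
lies in the image under $H_T$ of the ball of radius $3B\sqrt t$. That image has volume at most
$$
\sqrt{\det(H_TH_T^\top)}\,(2\pi e/r)^{r/2}(3B\sqrt t)^r .
$$
Given $(S,T)$, the vector $H(z,z')$ is standard Gaussian, so its density is at most $(2\pi)^{-r/2}$. Using $t/r\le2$ and Jensen's inequality, we get
$$
\Pr[\mathcal A]\le2\big(7B\sqrt{t/m}\big)^r .
$$

On the other hand, given $(S,z)$, the probability of $\mathcal A$ is at least $\binom{M_B}t/\binom{n-m}t\ge((M_B-t)_+/n)^t$. Thus
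$$
\frac{\mathbb E(M_B-t)_+}n\le\Pr[\mathcal A]^{1/t}\le14B\sqrt{t/m}\;(m/t)^{k/(2t)}.
$$
The last factor is at most $e^{1/2}$, because $k/t\le1/\Lambda$ and $\log(m/t)\le\Lambda$. ∎

### B.3 Proof of the lower bound in Theorem 3

Let $M=\sum_{B\ge1}B^{-3}M_B$ and $\gamma=m+\mathbb EM$. Lemma 6 gives $\gamma=O(m+n\sqrt{t/m})$. In an exact model, almost surely some shift $f\in U$ of $Lh$ satisfies $f_S=z$.

We describe $S$ to someone who knows $h$. First name the lowest-numbered token $v_0$ of $S$. Rank the other tokens of $V$ by the distance of their logit from that of $v_0$, breaking ties by number. Then give the set of ranks $R_i$ of the other $m-1$ allowed tokens.

Every token ranked no later than $i$ has $|f_v|\le B_i:=\lceil2|z_{v_0}|+|z_i|\rceil$. Therefore $R_i\le m+M_{B_i}\le B_i^3(m+M)$, and
$$
\mathbb E\log(1+R_i/\gamma)\le3\,\mathbb E\log B_i+\log2=O(1).
$$

The weights $q(j)=\gamma/((\gamma+j-1)(\gamma+j))$ sum to one over $j\ge1$. So the weights $n^{-1}(m-1)!\prod_iq(R_i)$ sum to at most one over all descriptions. Since $-\log q(j)\le\log\gamma+2\log(1+j/\gamma)$, Gibbs' inequality gives
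$$
H(S\mid h)\le\log n-\log(m-1)!+(m-1)\log\gamma+O(m).
$$
Subtracting this from $H(S)\ge m\log(n/m)$ yields
$$
\mathcal R\ge(m-1)\log\frac n\gamma-O(m)\ge m\log\min\Big\{\frac nm,\sqrt{\frac mt}\Big\}-O(m).
$$
Finally, $t\le(k+1)\Lambda$, and $t=1$ when $k=0$. ∎

## C Proofs for Section 4: Larger Widths

Part 2 of Theorem 4 was proved in Appendix B.1. We prove part 1, and then part 3.

### C.1 A model with zero retention

Divide $V$ into $w$ buckets as evenly as possible, and let the columns of $L$ be their indicators. For each bucket, store $z_i$ for its lowest-numbered allowed token $i$, or a fresh standard Gaussian if it has none. Given any $S$, the state is $N(0,I_w)$, so the retention is zero.

Write $y=(Lh)_S$, $\pi=\operatorname{softmax}(z)$ and $q=\operatorname{softmax}(y)$. Then
$$
\mathrm{KL}(\pi\|q)\le\mathrm{KL}(\pi\|q)+\mathrm{KL}(q\|\pi)=\sum_i(\pi_i-q_i)(z_i-y_i).
$$
Only tokens that are not first in their bucket contribute, and their expected number is at most $\binom m2/w$.

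Jensen's inequality gives $\pi_i\le e^{z_i-\bar z}/m$ and $q_i\le e^{y_i-\bar y}/m$, where bars denote means over $S$. Given $S$, these exponents are centered Gaussians with variances at most $1$ and $2$. By Cauchy–Schwarz, each contributing term has mean at most $\sqrt2(e+e^2)/m$. The loss is therefore at most $8m/w$. ∎

### C.2 Low retention makes the allowed set a random sample

Suppose part 3 fails for every $c>0$. Then there is a sequence of models with
$$
w=o(n),\qquad\epsilon=o(m/w),\qquad\mathcal R+1=o\Big(\frac{m^2}{w\log(4w/m)}\Big).
$$
Choose integers $N\le n$ with $N/w\to\infty$, and put $p=m/N$. If $N/w$ grows slowly enough, then
$$
p\to0,\qquad\epsilon=o(p),\qquad\mathcal R+1=o\big(pm/\log(1/p)\big).
$$
In particular $pm\to\infty$. We can also choose integers $s$ with
$$
s\ge p^{1/8}m,\qquad\mathcal R+1=o(ps),\qquad s\log(1/p)=o(m).
$$
For random quantities, $o(\cdot)$ means convergence in probability. "With high probability" means with probability tending to one.

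Split $S$ at random into $S_1$ and $S_2$, of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Add uniformly random tokens to $S$ to form a pool $W$ of size $N$. Let $\mathbb P$ be the law of $(h,W,S_1,S_2)$, and let $\mathbb Q$ be the law obtained by making $h$ independent of the rest. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathcal R$. By data processing, every event $\mathcal B$ satisfies
$$
\mathbb P(\mathcal B)\le\frac{\mathcal R+\log2}{\log(1/\mathbb Q(\mathcal B))}.
$$
Thus **an event of $\mathbb Q$-probability $e^{-\Omega(ps)}$ has $\mathbb P$-probability $o(1)$**. We call this *transfer*.

Under $\mathbb Q$, given $(h,W)$, the sets $S_1,S_2$ are uniform disjoint subsets of $W$. The membership indicators of a uniform subset of fixed size are negatively associated [15], so the usual exponential bounds apply. If the subset has density $q$, and $Y$ is the sum of a fixed vector $b$ over it, then
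$$
\begin{aligned}
\Pr[|Y-\mathbb EY|\ge t]&\le2\exp(-2t^2/\|b\|^2),&&&&(1)\\
\Pr[|Y-\mathbb EY|\ge t]&\le2\exp\big(-t^2/(2q\|b\|^2+t)\big)&&\text{if all }|b_i|\le1,&&(2)\\
\Pr[Y\le\mathbb EY/2]&\le\exp(-\mathbb EY/8)&&\text{if all }b_i\in[0,1].&&(3)
\end{aligned}
$$
Suppose $b\in\mathbb R^W$ is determined by $(h,W)$ and $\|b\|^2\le N$. Since $m^2/N=pm$, (1) and transfer give, under $\mathbb P$,
$$
\sum_{i\in S'}b_i=\frac{|S'|}N\sum_{i\in W}b_i+o(m)\qquad\text{for }S'\in\{S,S_1\}.\tag4
$$

### C.3 Proof of part 3 of Theorem 4

Let $\phi(t)=\max\{-1,\min\{1,t\}\}$, applied entrywise to vectors. Note that $|t-\phi(t)|\le t^2/4$.

Let $f\in\mathbb R^W$ be $(Lh)_W$ shifted by a constant, chosen from $(h,W)$ so that $g=\phi(f)$ has sum zero. Put $\zeta=\phi(z)$. Given $(W,S_1,S_2)$, the entries of $\zeta$ are independent, symmetric and bounded by one, with $\mathbb E\zeta_i^2>0.51$.

**Step 1: the clipped logits match the target.** Let $y$ be the shift of $f_S$ with $\sum e^{y_i}=\sum e^{z_i}$. Write $f_S=y+\delta\mathbf1$ and $\Delta=y-z$. With $\psi(t)=e^t-1-t$, the KL divergence of the prediction is $\sum e^{z_i}\psi(\Delta_i)/\sum e^{z_i}$. Markov's inequality and the law of large numbers give
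$$
\sum_{i\in S}e^{z_i}\psi(\Delta_i)=o(pm).\tag5
$$
We have $\psi(t)\ge(e^{t/2}-1)^2$, and $\phi(t)$ is a Lipschitz function of $e^{t/2}$. So (5) implies $\|\phi(y)-\zeta\|^2=o(pm)$.

It follows that $\sum_S\phi(y_i)=o(m\sqrt p)$, because $\sum_S\zeta_i$ has variance at most $m$ and $pm\to\infty$. It also follows that, with high probability, $\Omega(m)$ of the $y_i$ lie in $[-\frac12,\frac12]$. By (2) and transfer, $\sum_S\phi(y_i+\delta)=\sum_Sg_i=o(m\sqrt p)$ as well.

Since $\phi$ is monotone, these two sums differ by $\Omega(m)\min\{|\delta|,\frac12\}$. Hence $\delta=o(\sqrt p)$, and
$$
\|g_S-\zeta\|^2=o(pm).\tag6
$$

**Step 2: few logits in the pool are large.** Put $B=p^{-1/4}$ and $D=\{i\in W:|f_i|>B\}$. Let $F$ be $f$ with its entries in $D$ replaced by zero. We claim that with high probability
$$
|D|\le s,\qquad\|F\|^2\le8N,\qquad\langle g,F\rangle\ge N/2.\tag7
$$

Let $J=\{i\in S:|z_i|>\frac18\log(1/p)\}$. The Gaussian tail bound gives $|J|=o(p^2m)$. Outside $J$ we have $e^{z_i}\ge p^{1/8}$. Since $\psi(t)\ge\frac13\min\{t^2,|t|\}$, (5) gives
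$$
\sum_{i\in S\setminus J}\min\{\Delta_i^2,|\Delta_i|\}=o(p^{7/8}m).
$$

With high probability, every $i\in(S\cap D)\setminus J$ has $|\Delta_i|\ge B/2$. So $|S\cap D|=o(p^{9/8}m)=o(ps)$. By (3), the event $\{|D|>s,\ |S\cap D|\le ps/2\}$ has $\mathbb Q$-probability at most $e^{-ps/8}$. Transfer gives the first claim.

Next, $\min\{t^2,B^2\}\le B\min\{t^2,|t|\}$. Hence with high probability
$$
\sum_{S}F_i^2\le B^2|J|+3\sum_{S\setminus J}\big(z_i^2+\delta^2+\min\{\Delta_i^2,B^2\}\big)\le4m .
$$
Apply (3) to $b_i=F_i^2/B^2$. The event $\{\|F\|^2>8N,\ \sum_SF_i^2\le4m\}$ has $\mathbb Q$-probability at most $e^{-m\sqrt p}$. Transfer gives the second claim.

Finally, (6) and (4) with $b_i=g_i^2$ give $\|g\|^2\ge0.51N$ with high probability. The third claim follows from $\langle g,F\rangle\ge\|g\|^2-|D|$.

**Step 3: the clipped logits correlate with the readout.** Let $P$ be the orthogonal projection of $\mathbb R^W$ onto the span of $\mathbf1$ and the columns of $L_W$. It depends only on $W$, and $\operatorname{tr}P\le w+1=o(N)$.

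Since $Pf=f$, the vector $v=(I-P)F$ equals $(I-P)(F-f)$. By (7), it lies with high probability in
$$
\mathcal V=\bigcup_{D'\subseteq W,\ |D'|=s}(I-P)\mathbb R^{D'}.
$$
Consider the sign vectors $(\operatorname{sgn}(v'_i-a))_{i\in W}$ with $v'\in\mathcal V$ and $a\in\mathbb R$, where $\operatorname{sgn}0=-1$. The positivity sets of a space of dimension $s+1$ have VC dimension at most $s+1$. By Sauer's lemma, the number of these sign vectors is at most
$$
\binom Ns\sum_{j\le s+1}\binom Nj=e^{O(s\log(1/p))}=e^{o(m)}.
$$
This family depends only on $W$. Hoeffding's inequality and a union bound show that the inner products of its members with $\zeta$, taken over $S$, are uniformly $o(m)$.

The vector $\phi(v/10)$ is an average of such sign vectors. Together with (6), this gives $\sum_Sg_i\phi(v_i/10)=o(m)$. By (4), $\langle g,\phi(v/10)\rangle=o(N)$. Removing the clipping,
$$
\langle g,v\rangle\le\|v\|^2/40+o(N)\le N/5+o(N).
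$$
Thus $\langle Pg,F\rangle=\langle g,F\rangle-\langle g,v\rangle\ge N/4$. By (7) and Cauchy–Schwarz, with high probability
$$
\|Pg\|^2\ge N/128.\tag8
$$

**Step 4: one half of the allowed set predicts the other.** Extend $g_{S_1}$ by zero to $W$, and define
$$
u=Pg_{S_1},\qquad Y=\sum_{i\in S_2}g_i\phi(u_i).
$$
We show that $Y$ is both $o(pm)$ and $\Omega(pm)$.

Let $G$ be the $S_2\times S_1$ block of $P$. Its operator norm is at most one, and
$$
\mathbb E\|G\|_F^2\le p^2(w+1)=o(pm).
$$
The expectations of $\|G\zeta_{S_1}\|^2$, $\|G^\top\zeta_{S_2}\|^2$ and $(\zeta_{S_2}^\top G\zeta_{S_1})^2$ are each at most $\mathbb E\|G\|_F^2$. Expanding $g_S=\zeta+(g_S-\zeta)$ and using (6) and $pm\to\infty$, we obtain
$$
g_{S_2}^\top Gg_{S_1}=o(pm),\qquad\|u_{S_2}\|^2=\|Gg_{S_1}\|^2=o(pm).
$$
Since $|Y-g_{S_2}^\top Gg_{S_1}|\le\|u_{S_2}\|^2/4$, it follows that $Y=o(pm)$.

For the other direction, $\mathbb E\|P\zeta_{S_1}\|^2\le p(w+1)=o(m)$, so (6) gives $\|u\|^2=o(m)$. Applying (4) to $b_i=g_i(Pg)_i$ and using (8),
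$$
\langle g,u\rangle=\sum_{i\in S_1}g_i(Pg)_i=\frac{|S_1|}N\|Pg\|^2+o(m)\ge\frac m{300}
$$
with high probability. Since $\langle g_{S_1},u\rangle=\|u\|^2$, with high probability
$$
\sum_{i\in W\setminus S_1}g_i\phi(u_i)\ \ge\ \langle g,u\rangle-\tfrac54\|u\|^2\ \ge\ \frac m{400}.\tag9
$$

Under $\mathbb Q$, condition on any $(h,W,S_1)$ satisfying (9). Then $S_2$ is a uniform subset of $W\setminus S_1$ with density between $p/2$ and $p$, so $Y$ has mean at least $pm/800$. The entries $g_i\phi(u_i)$ are bounded by one, and their squares sum to at most $\|u\|^2\le m$.

By (2), the event that (9) holds and $Y\le pm/1600$ has $\mathbb Q$-probability $e^{-\Omega(pm)}$. By transfer, $Y>pm/1600$ with high probability under $\mathbb P$. This contradicts $Y=o(pm)$. ∎

## D Proofs for Section 5: Zero Retention

Subtracting the mean from each column of $L$ changes no prediction. We therefore assume that $f=Lh$ has sum zero over $V$. Zero retention means that $h$, and hence $f$, is independent of $S$. We keep the projection $\Pi$ of Appendix B.1.

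### D.1 Weak preferences give squared error

We show that the limit in Theorem 5 exists and equals
$$
\rho=\inf\frac{\mathbb E\|\Pi(z-f_S)\|^2}{m-1},\tag{10}
$$
where the infimum is over models with zero retention and $\sigma=1$. In this subsection $n,m,w$ are fixed.

By Taylor's theorem,
$$
\mathrm{KL}(\operatorname{softmax}z\,\|\operatorname{softmax}y)=\tfrac12\operatorname{Var}_q(z-y),
$$
where $q$ is the softmax of a point between $z$ and $y$. This variance lies between $\min_iq_i$ and $\max_iq_i$ times $\|\Pi(z-y)\|^2$.

Scale both $z$ and $h$ by $\sigma$ in a model from (10). Dominated convergence gives $u_\sigma\sim\sigma^2(m-1)/(2m)$ and $\limsup\epsilon_\sigma/u_\sigma\le\rho$.

For the converse, take models with zero retention and loss $O(\sigma^2)$, and fix $\eta>0$. If $\|f\|_\infty>\eta$, then two entries of $f$ differ by more than $\eta$. By independence, $S$ contains both with conditional probability at least $1/\binom n2$. When it does and $\|z\|_\infty\le\eta/4$, the divergence is bounded below by a positive constant depending only on $m$ and $\eta$. Hence the event
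$$
\mathcal G=\{\|f\|_\infty\le\eta,\ \|z\|_\infty\le\eta\}
$$
has probability tending to one as $\sigma\to0$.

Replace $h$ by zero whenever $\|f\|_\infty>\eta$, and call the new logits $f'$. Retention remains zero. Outside $\mathcal G$ we have $\|z-f'_S\|\le(1+\sqrt m)\|z\|$, so that event contributes $o(\sigma^2)$ to the mean squared error. On $\mathcal G$, every $q_i$ is at least $e^{-2\eta}/m$. The original loss is therefore at least
$$
\frac{e^{-2\eta}}{2m}\big(\sigma^2(m-1)\rho-o(\sigma^2)\big).
$$
Letting $\eta\to0$ proves (10).

### D.2 The lower bound for every readout

Independence of $f$ and $S$ gives
$$
\mathbb E\|\Pi f_S\|^2=\frac{m-1}{n-1}\,\mathbb E\|f\|^2 .
$$
We may thus assume that $K=\mathbb E ff^\top$ is finite. It has rank at most $w$. Put $\tau=\operatorname{tr}K/n$, so that $\mathbb E\|\Pi f_S\|^2\ge(m-1)\tau$.

Given $S$, the second-moment matrix of $f_S$ is the principal submatrix $K_S$. Apply Cauchy–Schwarz to $K_S^{1/4}\Pi z$ and $K_S^{-1/4}f_S$, using the pseudoinverse if necessary. This gives
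$$
\mathbb E[\langle\Pi z,f_S\rangle\mid S]\le\operatorname{tr}K_S^{1/2}.\tag{11}
$$

Write $(a)_j=a(a-1)\cdots(a-j+1)$, and let $e_j$ denote the $j$-th elementary symmetric polynomial. For $w\ge m-1$, the Laguerre roots $r_i$ are real and nonnegative, with $e_j(r)=(m)_j\binom wj$. By Maclaurin's inequality, the eigenvalues of $K$ satisfy $e_j(K)\le\binom wj(n\tau/w)^j$.

Put $\alpha=n\tau/((n-m)w)$. Expanding in principal minors, for every $t>0$,
$$
\mathbb E_S\det(I+tK_S)=\sum_{j=0}^mt^j\frac{(m)_j}{(n)_j}e_j(K)
\le\sum_{j=0}^m(t\alpha)^j(m)_j\binom wj=\prod_{i=1}^m(1+t\alpha r_i).
$$
Now use Jensen's inequality and the identity
$$
\sqrt x=\frac1{2\pi}\int_0^\infty\log(1+tx)\,t^{-3/2}\,dt .
$$
They give $\mathbb E\operatorname{tr}K_S^{1/2}\le\sum_i\sqrt{\alpha r_i}$. Combined with (11),
$$
\frac{\mathbb E\|\Pi(z-f_S)\|^2}{m-1}\ge1+\tau-\frac{2\sqrt\tau}{m-1}\sqrt{\frac n{n-m}}\sum_i\sqrt{r_i/w}.
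$$
Minimizing over $\tau$ proves the inequality in Theorem 5.

As $m\to\infty$ with $m/w\to\beta$, the empirical law of the $r_i/w$ converges weakly to the Marchenko–Pastur law of ratio $\beta$ [16]. Its mean is always one, so the mean of the square root converges too. Thus $\liminf\rho\ge1-\kappa(\beta)^2$.

### D.3 A matching construction

Take the Gaussian readout of Appendix B.1, with $X$ and $\xi$ as defined there, and write $\kappa=\kappa(\beta)$. Let $\xi'$ be an independent standard Gaussian vector in $\ker X$, and set
$$
h=\frac\kappa{\sqrt w}\Big(X^\top(XX^\top)^{-1/2}\xi+\xi'\Big).
$$
For almost every readout and every $S$, this state has law $N(0,\kappa^2I_w/w)$. So the retention is zero.

Since $Xh=\kappa(XX^\top/w)^{1/2}\xi$, the ratio in (10), averaged over readouts, equals
$$
1+\kappa^2-\frac{2\kappa}{m-1}\,\mathbb E\operatorname{tr}(XX^\top/w)^{1/2}.
$$
The expected eigenvalue distribution of $XX^\top/w$ has mean one and converges weakly to the same Marchenko–Pastur law [17]. The expression therefore tends to $1-\kappa^2$. Some readout does at least as well as the average, which completes the proof of Theorem 5. ∎
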